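# THE NUMBER OF COVERING CONSTRAINTS NEEDED IN MURTY'S FORMULATION OF THE TRAVELLING SALES­MAN PROBLEM

Claude

*Autonomous unpublished manuscript*

Murty formulated the search for a tour of $N$ cities with cost at most $\beta$ as the search for a feasible basis containing specified columns. He proposed to solve this problem by accumulating covering constraints read from canonical tableaus. We ask how many such constraints are needed to prove that there is no such tour. If the tableaus belong to bases containing the specified columns, as in his algorithm, then $(N-1)!$ constraints are needed for every cost matrix. Our main result is that if arbitrary bases are allowed, then $N^{o(N)}$ constraints suffice for every cost matrix. In polyhedral terms, every valid inequality for the tours is valid on $N^{o(N)}$ faces of the assignment polytope which together contain all the tours. The proof establishes the existence of these constraints and does not give an efficient method for finding them.

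## 1. Introduction

**1.1.** Consider the system

$$Ax=b,\qquad x\ge 0, \tag{1}$$

where $A$ has $m$ rows and rank $m$. Some linearly independent columns are designated as *special*. The fundamental problem of Murty [10] is to decide whether some feasible basis contains all of them. It is now known as feasible basis extension and is NP-complete; see [8].

Call a set of columns *valid* if it meets every feasible basis. There are two evident kinds of valid sets.

(i) Take any basis, and a row of its canonical tableau with $\bar b_i\neq0$. The columns $j$ for which $\bar a_{ij}\bar b_i>0$ form a *row set* of that basis.

(ii) Take any set of columns of rank less than $m$. The columns outside its span form a *span set*.

Every valid set contains a set of one of these kinds. This is clear if its complement has rank less than $m$. Otherwise the complement supports no solution of (1). The dual simplex method, applied to the complement with a zero objective and an anticycling rule, then ends with a row whose row set avoids the complement.

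**1.2.** The algorithm of [10] keeps a class $\theta$ of valid sets and finds a smallest set $E$ which contains the special columns and meets every member of $\theta$. If $|E|>m$, the answer is negative. Otherwise, if $E$ is dependent, its span set is added to $\theta$. If $E$ is independent, it is completed to a basis, called the current basis. Either that basis is feasible, or some of its row sets are added to $\theta$ and the process is repeated.

We call a class of valid sets a *refutation* if it forces $|E|>m$. The main application in [10] is the travelling salesman problem, where a refutation proves a lower bound on the cost of all tours. Our question is how large such a refutation has to be.

**1.3.** The answer depends on the bases from which the row sets are taken. In section 2 we show that, on every instance with a negative answer, the algorithm must examine each of the $(N-1)!$ tours separately. In section 3 we show that every such instance nevertheless has a refutation with $N^{o(N)}$ members. This bound is uniform over all real cost matrices. For cities on a line, every refutation has exponentially many members.

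**1.4.** Constraints of this type reappeared as combinatorial Benders cuts [3]. Exponential lower bounds for the travelling salesman problem are known for related methods, such as branch and bound on specially constructed instances [4]. We know of no earlier analysis of the question in 1.2. Dynamic programming [6] finds an optimal tour in $2^{O(N)}$ steps, but it does not produce valid sets.

Our proof uses the low rank of the matrix recording which pairs of partial assignments form a tour. This is due to Raz and Spieker [12], and the use of determinants for it appears in [2]. We also use conditioning on a sample to reduce correlations [9, 11], ball growing [1], and random sampling to obtain well distributed families of subgraphs [5].

## 2. The set covering algorithm on the travelling salesman problem

**2.1.** We recall the formulation in [10]. There are $N\ge3$ cities. A cell $(i,j)$ with $i\ne j$ is called an *arc* and has cost $C_{ij}\ge0$. Assignments and tours are regarded as sets of cells, and $z(\cdot)$ denotes their cost. Let $z^*$ be the least cost of a tour, and let $M$ be the sum of the $N$ largest arc costs. Each diagonal cell is given a large cost $\delta$. We assume throughout that

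$$\delta>2M,\qquad \beta<z^*.$$

The system is

$$\sum_j x_{ij}=1,\qquad \sum_i x_{ij}=1,\qquad \sum_{i,j}C_{ij}x_{ij}=\beta,\qquad x\ge0. \tag{2}$$

After a redundant equation is removed, $m=2N$. The special columns are those of the diagonal assignment $D$.

**2.2.** We often view the cells as edges of a bipartite graph, whose vertices are the rows and columns of $C$. Every basis of (2) is a connected spanning subgraph. For a tour $t$, the set $D\cup t$ is a single cycle of length $2N$. It is a basis because $z(t)\neq N\delta$.

Every solution of (2) is a convex combination of assignments. Its support therefore contains an assignment of cost at most $\beta$, which can have no diagonal cell.

A valid set *excludes* the tour $t$ if it is disjoint from $D\cup t$. Every tour must be excluded by some member of a refutation. A span set excludes no tour.

**2.3. Lemma.** *A row set of a basis which omits at most $s$ special columns excludes at most $(s+1)^N$ tours.*

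*Proof.* Multiply the row by $-1$ if necessary, so that its right hand side $a_0$ is negative. For some multipliers $u,v,\lambda$, its entries satisfy

$$a_{ij}=u_i+v_j+\lambda C_{ij},\qquad a_0=\sum u_i+\sum v_j+\lambda\beta .$$

The row set consists of the cells with $a_{ij}<0$. If it excludes $t$, then

$$0\le\sum_{(i,j)\in t}a_{ij}=a_0+\lambda(z(t)-\beta),$$

so $\lambda>0$. For a tour or subtour $Z$ on a set $S$ of cities,

$$\sum_{(i,j)\in Z}a_{ij}=\sum_{i\in S}a_{ii}-\lambda\bigl(|S|\delta-z(Z)\bigr). \tag{3}$$

Let $K=\{i:a_{ii}\ne0\}$. The row vanishes on all basic columns but one, so $|K|\le s+1$. By (3), every tour or subtour avoiding $K$ meets the row set. Thus $K$ is nonempty, and the arcs with $a_{ij}\ge0$ form an acyclic digraph on the other cities.

An excluded tour is therefore determined by the cyclic order in which it visits $K$ and, for each other city, the last city of $K$ visited before it. There are at most $(|K|-1)!\,|K|^{N-|K|}\le(s+1)^N$ possibilities. ∎

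**2.4. Lemma.** *If a basis $B$ contains $D$ and one of its row sets excludes the tour $t$, then $B=D\cup t$.*

*Proof.* In the notation of 2.3, we have $K=\{k\}$ and $a_{kk}=1$, and the row vanishes on the rest of $B$. The graph $B$ has exactly one cycle. The alternating sum $Y$ of the costs around this cycle is nonzero, since $B$ is independent. The alternating sum of the $a_{ij}$ is $\lambda Y\neq0$, so the cycle contains $(k,k)$. Giving this cell the plus sign, we get $\lambda Y=1$.

Applying (3) to $t$ gives $Y\ge N\delta-M$. If fewer than $N$ diagonal cells occurred with the plus sign, we would have $Y\le(N-1)\delta+M$, contrary to $\delta>2M$. Hence the cycle is $D\cup t_0$ for some tour $t_0$, and it is all of $B$. The row vanishes on $t_0$, so $t_0$ is excluded. By 2.3, $t_0=t$. ∎

**2.5. Theorem.** *Under the assumptions of 2.1, the following hold for every cost matrix.*

(i) *However ties are broken, the algorithm of 1.2 has $D\cup t$ as a current basis for every tour $t$. It therefore solves at least $(N-1)!$ set covering problems.*

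(ii) *A refutation consisting of span sets, and of row sets of bases which omit at most $s$ special columns, has at least $(N-1)!/(s+1)^N$ members.*

This follows from 2.2, 2.3 and 2.4. Without any restriction on the bases, an exponential lower bound remains.

**2.6. Theorem.** *If $C_{ij}=|i-j|$ for $i\ne j$ and $\beta=2N-3$, every refutation has at least $2^{\lfloor (N-2)/4\rfloor}$ members.*

*Proof.* Here $z^*=2N-2$. Mark each of the cities $2,\dots,N-1$ with $+$ or $-$. An optimal tour goes up from $1$ to $N$ through the cities marked $+$ and comes down through the others. Choose $\lfloor(N-2)/4\rfloor$ disjoint groups of four consecutive cities among $2,\dots,N-1$. Mark each group either $+-+-$ or $++--$, and mark the remaining cities $+$.

Let $t,t'$ be two of these tours, with respective marks $+-+-$ and $++--$ on $k,\dots,k+3$. In $t$, replace $(k,k+2),(k+3,k+1)$ by the arcs $(k,k+1),(k+3,k+2)$ of $t'$. This gives an assignment of cost $2N-4$, whose average with $t$ solves (2). Hence $D\cup t\cup t'$ contains a feasible basis, and no valid set excludes both tours. ∎

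## 3. Refutations using arbitrary bases

**3.1.** In 3.1–3.6 the arc costs may be any real numbers. Call a set $G$ of arcs *safe* if every assignment contained in $G$ costs at least $z^*$. We wish to find a few safe sets such that each tour is contained in one of them.

For $\gamma\geq0$, call a set of arcs *$\gamma$-flat* if there are numbers $u_i,v_j$ with

$$|C_{ij}-u_i-v_j|\le\gamma$$

for all its arcs. Any set with at most one arc in each row is $\gamma$-flat. Call a tour *$(L,\gamma)$-stable* if no tour obtained by replacing at most $L$ of its arcs is cheaper by more than $\gamma$.

The argument has two main parts. Lemma 3.3 allows us to raise the entropy of a random tour without changing the probabilities of its arcs. Lemma 3.5 shows that a random stable tour of nearly maximal entropy must give substantial weight to a flat set.

**3.2.** Logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. For a random tour $T$, let $T(i)$ be the successor of city $i$. From now on $x_{ij}=\Pr(T(i)=j)$. The *mass* of a set $W$ of arcs is $x(W)=\sum_{e\in W}x_e$. Put

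$$h(x)=\sum_i H(T(i))=-\sum_e x_e\log x_e .$$

The nonnegative number $h(x)-H(T)$ is the *deficiency* of $T$.

We need two inequalities. For distributions $P,P'$ and $K>1$,

$$P\{y:P(y)>KP'(y)\}\le\frac{\mathrm{KL}(P\|P')+1}{\log K}. \tag{4}$$

This is Markov's inequality, since the negative part of $\log(P/P')$ has $P$-expectation at most $1$.

Next, let a random set contain each element $y$ independently with probability $\pi_y>0$, and put $\pi(S)=\prod_{y\in S}\pi_y$. Give the nonempty sets $S$ weights $w(S)\ge0$ with sum $\mu$. The probability that the random set contains no set of positive weight is at most

$$\exp\Bigl(-\frac{\mu^2}{2\Lambda}\Bigr),\qquad\text{where }\Lambda=\sum_{S\cap S'\ne\emptyset}\frac{w(S)w(S')}{\pi(S\cap S')}. \tag{5}$$

The sum is over ordered pairs, including those with $S=S'$. This is Janson's inequality [7], applied to a list in which $S$ is repeated in proportion to $w(S)/\pi(S)$, followed by a passage to the limit.

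**3.3. Lemma.** *Partition the rows into $g$ groups, and let $t_a$ denote the part of a tour $t$ in group $a$. For every random tour $T$ there is a random tour $T'$ such that each $T'_a$ has the same distribution as $T_a$, and*

$$H(T')\ge\sum_{a=1}^g H(T_a)-gN\log4 .$$

*Proof.* First consider a distribution on all the tours of the form $P(t)=\prod_a f_a(t_a)$, with $f_a>0$. Fix $a$, and arrange the probabilities in a matrix $P(y,y')$, where $y=t_a$ and $y'$ is the rest of $t$.

We claim that this matrix has rank at most $4^N$. It has at most $2^N$ diagonal blocks, according to the set of columns of $C$ used by $y$. Within a block, $y\cup y'$ is a permutation matrix $X$. Delete the first row and column of $\mathrm{Id}-X$. The determinant of the remaining matrix is $1$ if $X$ is a tour and $0$ otherwise. Its Laplace expansion along the remaining rows of group $a$ has at most $2^N$ terms, each a function of $y$ times a function of $y'$. The factors $f_1,\dots,f_g$ only scale rows and columns of the block. This proves the claim.

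The matrix with entries $P(y,y')/\sqrt{P(y)P(y')}$ has the same rank. By the Cauchy–Schwarz inequality, its singular values are at most $1$. Jensen's inequality now gives

$$I(y;y')\le\log\sum_{y,y'}\frac{P(y,y')^2}{P(y)P(y')}\le N\log4 .$$

Writing $P_a$ for the distribution of $t_a$, we obtain from the chain rule

$$H(P)\ge\sum_aH(P_a)-gN\log4. \tag{6}$$

For $\kappa>0$, maximize

$$H(P)-\kappa\sum_a\sum_y\bigl(P_a(y)-\Pr(T_a=y)\bigr)^2$$

over all distributions on tours. The maximizer is positive on every tour, since entropy has infinite slope at zero. The stationarity conditions show that it has the product form above, so it satisfies (6). Comparison with the distribution of $T$ shows that the double sum is at most $(\log N!)/\kappa$. Any limit point as $\kappa\to\infty$ is the required distribution. ∎

**3.4. Lemma.** *Let $\rho$ be a positive integer. Call a cycle of the bipartite graph* unbalanced *if it has length at most $4\rho$ and the costs of its two perfect matchings differ by more than $\gamma$. A set $W$ of arcs with no unbalanced cycle has a $\gamma$-flat subset of at least $N^{-1/\rho}|W|$ arcs.*

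*Proof.* Choose a vertex incident with $W$. Let $k_r$ be the number of edges of $W$ with both ends within distance $r$ of it. Since $k_1\ge1$ and $|W|\le N^2$, there is an $r$ with $1\le r\le2\rho$ and $k_{r+1}\le N^{1/\rho}k_r$.

On the ball of radius $r$, choose $u,v$ so that $u_i+v_j=C_{ij}$ on a breadth first search tree. Every other edge of the ball closes a cycle of length at most $4\rho$ with this tree, so it satisfies $|C_{ij}-u_i-v_j|\le\gamma$. Keep the $k_r$ edges of the ball and delete its vertices, which removes at most $k_{r+1}$ edges. Repeat on the remaining graph. The balls are disjoint, so the choices of $u,v$ are compatible. ∎

**3.5. Lemma.** *For every $0<\varepsilon<1$ there are $L$ and $\eta>0$ such that the following holds whenever $N$ is sufficiently large in terms of $\varepsilon$. Let $T$ be a random tour which is always $(L,\gamma)$-stable and has deficiency at most $\eta N\log N$. Then every set $W$ of arcs of mass at least $\varepsilon N$ has a $\gamma$-flat subset of mass at least $N^{1-\varepsilon}$.*

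*Proof.* Put

$$\rho=\lceil50/\varepsilon\rceil,\qquad \xi=1/\rho,\qquad L=4\rho,\qquad \tau=\xi/(3L),\qquad n=\lceil N^{1-6\xi}\rceil .$$

We take $\eta$ sufficiently small in terms of $\varepsilon$. The positive constants denoted by $c$, and those implicit in $O(\cdot)$, depend only on $\varepsilon$. We write flat for $\gamma$-flat. Suppose that every flat subset of $W$ has mass less than $N^{1-\varepsilon}$.

Number the arcs of a tour from $1$ to $N$, starting at city $1$. An *observation* of $T$ is a pair $(e,p)$, where $p$ is a uniformly random position and $e$ is the $p$-th arc of $T$.

(i) *Making observations nearly independent.* Let $Y_1,Y_2,\dots$ be observations of the same tour $T$ at independent positions. By symmetry, the numbers $d_k=H(Y_{k+1}\mid Y_1,\dots,Y_k)$ are nonincreasing. They lie in $[0,3\log N]$. With $r=\lfloor N/(n\log^2N)\rfloor$, there is therefore a $k<rn$ such that $d_k-d_{k+n}\le(3\log N)/r$.

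Let $\Phi=(Y_1,\dots,Y_k)$, and let $x^\Phi$ be the arc probabilities conditional on $\Phi$. Since $H(\Phi)=o(N)$,

$$h(x)-2\eta N\log N\le H(T\mid\Phi)\le \mathbb E\,h(x^\Phi)\le h(x). \tag{7}$$

Consider the following three nonnegative functions of $\Phi$.

(a) The conditional deficiency of $T$. Its mean is at most $2\eta N\log N$, by (7).

(b) The $x^\Phi$-mass of the arcs with $x^\Phi_e>N^{\varepsilon/2}x_e$. We have $\mathbb E\sum_e x_e^\Phi\log(x_e^\Phi/x_e)=h(x)-\mathbb E\,h(x^\Phi)$. By (4) and (7), the mean of this mass is at most $5\eta N/\varepsilon$.

(c) The relative entropy of the conditional law of $(Y_{k+1},\dots,Y_{k+n})$ with respect to the product of its marginals. Its mean is at most $n(d_k-d_{k+n})=O(N^{1-12\xi}\log^3N)$.

Each of these exceeds $8/\varepsilon$ times its mean with probability at most $\varepsilon/8$. Also, $x^\Phi(W)\ge\varepsilon N/2$ with probability at least $\varepsilon/2$. Fix a value of $\Phi$ for which this last inequality holds and none of the three excesses occurs. Condition on it from now on, and delete from $W$ the arcs described in (b).

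Keeping the names $T,x,W$, we have $x(W)\ge\varepsilon N/3$, and the deficiency is at most $(16\eta/\varepsilon)N\log N$. Moreover,

$$x(W')\le N^{1-\varepsilon/2}\le N^{1-25\xi}\quad\text{for every flat }W'\subseteq W, \tag{8}$$

$$\mathrm{KL}(\nu_n\|\nu^{\otimes n})=O(N^{1-12\xi}\log^3N), \tag{9}$$

where $\nu$ is the law of one observation and $\nu_n$ is the joint law of $n$ observations. We will contradict (9).

(ii) *Comparing the positions of arcs and cities.* Let $((i,j),p)$ have law $\nu$. Each of $i,j,p$ is uniform, so $h(x)=NH(j\mid i)=NH(i\mid j)$. Revealing the tour forwards from city $1$ gives $H(T)\le NH(j\mid i,p)$. Revealing it backwards gives $H(T)\le NH(i\mid j,p)$. Hence both $I(j;p\mid i)$ and $I(i;p\mid j)$ are at most $(16\eta/\varepsilon)\log N$.

Call a position $p$ *good* for the arc $e=(i,j)$ if

$$\nu(p\mid e)\le N^\tau\nu(p\mid i)\quad\text{and}\quad\nu(p\mid e)\le N^\tau\nu(p\mid j).$$

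By (4), for sufficiently small $\eta$, an observation has a good position with probability at least $1-\varepsilon/24$. Delete from $W$ the arcs of mass zero, and the arcs for which the good positions have conditional probability less than $1/2$. The mass deleted is at most $\varepsilon N/12$.

(iii) *Finding common intervals of positions.* Let $Q=\lceil N^\tau\rceil$. Starting from $\{1,\dots,N\}$, repeatedly divide every interval of more than $N^{14\xi}$ positions into $Q$ nearly equal intervals, called its children. This gives a tree of depth $O(1)$ with $O(N^{1-13\xi})$ intervals.

For $e=(i,j)\in W$, measure an interval by the $\nu(\cdot\mid e)$-probability of its good positions. Start at the root. As long as possible, pass to a child having at least $1/(2L)$ of the measure of its parent. We stop at an interval $J(e)$ of measure at least $c$. Thus

$$\nu(J(e)\mid i)\ge cN^{-\tau},\qquad \nu(J(e)\mid j)\ge cN^{-\tau}. \tag{10}$$

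In particular, the arcs in any one row or column give only $O(N^\tau)$ different intervals $J(e)$.

For a leaf $J$ we have $\sum_j\nu(J\mid j)=|J|\le N^{14\xi}$. By (10), each row contains only $O(N^{14\xi+2\tau})$ arcs for which $J(e)$ is a leaf. Delete these arcs, and also those with $x_e>N^{-13\xi}$. At most $N^{15\xi}$ arcs are deleted from each row, so they form a union of at most $N^{15\xi}$ flat sets. By (8), their mass is $o(N)$.

For a remaining arc $e$, every child of $J(e)$ has less than $1/(2L)$ of its measure. The children having less than $1/(2Q)$ of its measure account for at most half of it. We can therefore choose $L$ children $J_1<\dots<J_L$ with

$$\nu(J_a\mid e)\ge cN^{-\tau},\qquad a=1,\dots,L. \tag{11}$$

Call $(J_1,\dots,J_L)$ the *type* of $e$. There are at most $N^{1-12\xi}$ types in all, and $O(N^{(L+1)\tau})$ in any row or column.

Let each row and column choose one of its types independently and uniformly. Keep an arc only if its row and its column both choose its type. Since $2(L+1)\tau<\xi$, some outcome leaves a set $W_0\subseteq W$ with $x(W_0)\ge N^{1-\xi}$. All the arcs of a cycle in $W_0$ have the same type.

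(iv) *Finding many unbalanced cycles.* Select each vertex of the bipartite graph independently with probability $N^{-10\xi}$. Then retain each $e\in W_0$ whose ends are both selected, independently with probability $N^{13\xi}x_e$. The resulting graph $R$ has at least $N^{1-8\xi}$ edges in expectation.

Outside an event of probability $o(N^{-2})$, there are at most $4N^{1-10\xi}$ selected vertices, all degrees in $R$ are at most $2N^{3\xi}$, and every flat subset of $R$ has $O(N^{1-10\xi}\log N)$ arcs.

The first two assertions are Chernoff bounds. For the third, fix the selected vertices. The hyperplanes $u_i+v_j=C_{ij}\pm\gamma$ in the corresponding variables have $\exp(O(N^{1-10\xi}\log N))$ sign patterns. So at most that many flat subsets of $W_0$ need to be considered. By (8), each has at most $N^{1-12\xi}$ retained arcs in expectation. The probability that it has $y$ or more is at most $2^{-y}$, provided $y\ge6N^{1-12\xi}$. A union bound proves the assertion.

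Choose a maximal family of vertex-disjoint unbalanced cycles in $R$. When the three assertions hold, 3.4 shows that only $O(N^{1-9\xi}\log N)$ edges avoid the vertices of these cycles. The vertices of each cycle meet at most $2LN^{3\xi}$ edges. The expected number of cycles is therefore at least $cN^{1-11\xi}$.

Group the cycles into disjoint pairs of equal length and equal type. At most $LN^{1-12\xi}$ cycles are left over, so the expected number of pairs is still at least $cN^{1-11\xi}$.

(v) *Using two cycles to improve a tour.* Consider a pair of cycles of length $2\ell\le L$. Take subscripts modulo $\ell$. Write the costlier matching of the first cycle as $\{(i_a,j_a)\}$ and its cheaper matching as $\{(i_a,j_{a+1})\}$. For the second cycle, write them as $\{(i'_a,j'_a)\}$ and $\{(i'_{a+1},j'_a)\}$.

Suppose that a tour contains the arcs

$$(i_1,j_1),\ (i'_1,j'_1),\ \dots,\ (i_\ell,j_\ell),\ (i'_\ell,j'_\ell) \tag{12}$$

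in this order. Replacing them by the two cheaper matchings moves the path from $j_{a+1}$ to $i'_{a+1}$ into the place between $i_a$ and $j'_a$, for every $a$. The result is a tour which is cheaper by more than $\gamma$. Thus no stable tour contains the arcs (12) in this order.

Give the $a$-th arc $e$ of (12) an independent random position, drawn from $\nu(\cdot\mid e)$ conditioned on the interval $J_a$ of the common type. Each pair of cycles then produces a set $S$ of at most $L$ observations which cannot all come from one stable tour.

Let $w(S)$ be the probability that the whole construction produces $S$. Then $\mu=\sum_Sw(S)\ge cN^{1-11\xi}$. For every nonempty set $U$ of observations,

$$\sum_{S\supseteq U}w(S)\le\prod_{(e,p)\in U}\Bigl(N^{-7\xi}x_e\,\frac{\nu(p\mid e)}{cN^{-\tau}}\Bigr)\le\prod_{y\in U}\frac{n\,\nu(y)}4 . \tag{13}$$

Indeed, the sets produced in one outcome are disjoint, so the left side is the probability that one of them contains $U$. It is zero unless the arcs of $U$ are vertex-disjoint in the bipartite graph. In that case they belong to $R$ independently, with probabilities $N^{-7\xi}x_e$, and (11) bounds the probabilities of their positions. The last inequality uses $x_e\nu(p\mid e)=N\nu(e,p)$ and $\tau<\xi$.

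(vi) *The contradiction.* Take a Poisson number, with mean $n/2$, of independent samples from $\nu$. The possible observations $y$ occur independently. Since $n\nu(y)\le1$, their probabilities satisfy

$$\pi_y=1-\exp(-n\nu(y)/2)\ge n\nu(y)/4 .$$

By (13),

$$\Lambda\le\sum_Sw(S)\sum_{\emptyset\ne U\subseteq S}\frac1{\pi(U)}\sum_{S'\supseteq U}w(S')\le2^L\mu .$$

The number of samples is at most $n$ with probability at least $1/2$. It follows from (5) that $n$ independent samples contain no set of positive weight with probability at most $2\exp(-\mu/2^{L+1})$.

Under $\nu_n$ the same event has probability $1$, because $T$ is stable. Therefore

$$\mathrm{KL}(\nu_n\|\nu^{\otimes n})\ge\mu/2^{L+1}-\log2\ge cN^{1-11\xi},$$

contrary to (9). ∎

**3.6. Theorem.** *For every $\alpha>0$ there is an $N_0$ with the following property. For every $N\ge N_0$ and every real cost matrix on $N$ cities, there is a class of at most $N^{\alpha N}$ safe sets such that every tour is contained in one of them.*

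*Proof.* We may assume $\alpha<1$. Put $\varepsilon=\alpha/10$, and take $L,\eta$ from 3.5. All estimates below are uniform in the costs.

(i) *Separating the scales of cost.* Call $z(t)-z^*$ the *excess* of $t$. It is the scalar product of the cost vector with a vector of at most $N^2$ entries from $\{0,1,-1\}$. By Cramer's rule, any $N^2+1$ such vectors have a linear dependence with integer coefficients of absolute value at most $(N^2)!$. So there cannot be $N^2+1$ positive excesses with all successive ratios greater than $(N^2+1)!$.

Consequently the tours can be divided into $O(N^4\log N)$ classes, in each of which the excess lies in an interval $[\Delta/2,\Delta]$. The optimal tours form the class with $\Delta=0$.

We will show that for every nonempty subset $F$ of one class, some safe set contains at least $\frac18N^{-9\varepsilon N}|F|$ of its tours. Applying this repeatedly to the tours not yet covered, we cover a class with $O(N^{9\varepsilon N}\log N!)$ safe sets, which proves the theorem.

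(ii) *Fixing a few arcs.* Let $r=\lceil8/\eta\rceil$ and $n=\lfloor\varepsilon N/r\rfloor$. Let $T$ be uniform on $F$, and let $\sigma=(i_1,\dots,i_N)$ be an independent uniformly random ordering of the rows. The numbers

$$d_k=H\bigl(T(i_{k+1})\mid\sigma,T(i_1),\dots,T(i_k)\bigr)$$

are nonincreasing and lie in $[0,\log N]$. Choose $k\le(r-1)n$ with $d_k-d_{k+n}\le(\log N)/r$.

Condition on $\sigma$ and on $T(i_1),\dots,T(i_k)$. Then $T$ is uniform on a subset $F'$ of $F$; let $x$ be its arc probabilities. Divide $i_{k+1},\dots,i_N$ into $g=O(1)$ consecutive groups of at most $n$ rows, and put the $k$ fixed rows in the first group.

The mean of $h(x)$ is $(N-k)d_k$. By symmetry and the chain rule, the mean of $\sum_aH(T_a)$ is at least $(N-k)d_{k+n}$. The difference $h(x)-\sum_aH(T_a)$ is nonnegative, so with probability at least $3/4$,

$$\sum_aH(T_a)\ge h(x)-\tfrac12\eta N\log N .$$

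Also, $|F'|\ge\frac14N^{-k}|F|\ge\frac14N^{-\varepsilon N}|F|$ with probability at least $3/4$. Fix an outcome with both properties.

(iii) *Passing to stable tours.* By 3.3, there is a random tour $T'$ with arc probabilities $x$ and deficiency at most $\frac12\eta N\log N+O(N)$. Its values need not belong to $F'$. However, cost is linear, so its expected excess is at most $\Delta$.

Put $\gamma=\Delta N^{\varepsilon-1}$. Starting from $T'$, repeatedly replace at most $L$ arcs to obtain a tour cheaper by more than $\gamma$, until an $(L,\gamma)$-stable tour $T''$ is reached. The expected number of steps is at most $N^{1-\varepsilon}$; there are none if $\Delta=0$. Hence the arc probabilities $x''$ of $T''$ satisfy $\sum_e|x''_e-x_e|=o(N)$.

Given one of $T'(i),T''(i)$, the other can be described by saying whether they differ and, if so, naming it. Thus

$$\sum_iH(T'(i)\mid T''(i))+\sum_iH(T''(i)\mid T'(i))=o(N\log N).$$

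It follows that $H(T'')\ge H(T')-o(N\log N)$ and $h(x'')\le h(x)+o(N\log N)$. So $T''$ satisfies the hypotheses of 3.5.

Apply 3.5 repeatedly to the set of arcs not yet covered. We obtain at most $N^\varepsilon$ sets which are $\gamma$-flat and which together omit $x''$-mass less than $\varepsilon N$. They omit $x$-mass at most $2\varepsilon N$. Therefore at least half the tours of $F'$ have at most $4\varepsilon N$ arcs outside these sets.

(iv) *Constructing a safe set.* Fix numbers $u,v$ for each of the flat sets. For each of the tours $t$ just mentioned, make a record of the following information.

(a) The arcs of $t$ outside the flat sets.

(b) For each other arc, the name of a flat set containing it, entered once at its row and once at its column. The arc itself is not recorded.

(c) At the row of each arc in (b), the corresponding number $C_{ij}-u_i-v_j$, rounded down to a multiple of $\Delta/(2N)$. If $\Delta=0$, this number is zero and no rounding is needed.

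The number of possible records is at most

$$2^NN^{4\varepsilon N}\cdot N^{2\varepsilon N}\cdot(4N^\varepsilon+2)^N\le N^{8\varepsilon N}.$$

A record determines numbers $U_i,V_j$ as follows. For an arc $(i,j)$ in (a), put $U_i=C_{ij}$ and $V_j=0$. At every other column, take $V_j=v_j$ from the named flat set. At every other row, take $U_i$ to be $u_i$ from the named flat set plus the number in (c). Then

$$U_i+V_j\le C_{ij}\le U_i+V_j+\Delta/(2N)\qquad\text{for }(i,j)\in t .$$

The set $G$ of all arcs with $U_i+V_j\le C_{ij}$ depends only on the record and contains $t$. Every assignment in $G$ costs at least

$$\sum U_i+\sum V_j\ge z(t)-\Delta/2\ge z^*,$$

so $G$ is safe. The most frequent record gives a safe set containing at least $\frac18N^{-9\varepsilon N}|F|$ tours of $F$, as required in (i). ∎

**3.7. Corollary.** *Every linear inequality satisfied by all tours is valid on $N^{o(N)}$ faces of the assignment polytope which together contain all the tours.*

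This is 3.6, since the assignments contained in a set of arcs are the vertices of a face.

**3.8. Corollary.** *Under the assumptions of 2.1, the system (2) has a refutation consisting of $N^{o(N)}$ row sets and span sets. The bound does not depend on $C$, $\delta$ or $\beta$.*

*Proof.* By 2.2, each of the following sets is valid:

(i) for each city, the set of arcs leaving it, and the set of arcs entering it;

(ii) for each nonempty proper set of cities, the set of arcs with exactly one end in it;

(iii) for each safe set $G$ given by 3.6, the set of arcs outside $G$.

A set of at most $2N$ cells which contains $D$ and meets the sets in (i) and (ii) has the form $D\cup t$ for a tour $t$. It misses a set in (iii), because $t$ lies in some $G$. So these $N^{o(N)}$ sets form a refutation. By 1.1, each may be replaced by a row set or span set contained in it. ∎

**3.9.** By 2.5(ii), a refutation as small as that in 3.8 must use bases which omit $N^{1-o(1)}$ of the $N$ special columns. Theorem 2.6 and Corollary 3.8 place the worst case size of a smallest refutation between $2^{\lfloor(N-2)/4\rfloor}$ and $N^{o(N)}$. We have not determined whether $2^{O(N)}$ sets always suffice.

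## References

[1] B. Awerbuch, "Complexity of network synchronization," *Journal of the ACM* 32 (1985) 804–823.

[2] H.L. Bodlaender, M. Cygan, S. Kratsch and J. Nederlof, "Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth," *Information and Computation* 243 (2015) 86–111.

[3] G. Codato and M. Fischetti, "Combinatorial Benders' cuts for mixed-integer linear programming," *Operations Research* 54 (2006) 756–766.

[4] S.S. Dey, Y. Dubey and M. Molinaro, "Lower bounds on the size of general branch-and-bound trees," arXiv:2103.09807, 2021.

[5] A. Ferber, G. McKinley and W. Samotij, "Supersaturated sparse graphs and hypergraphs," *International Mathematics Research Notices* (2020) 378–402.

[6] M. Held and R.M. Karp, "A dynamic programming approach to sequencing problems," *Journal of the Society for Industrial and Applied Mathematics* 10 (1962) 196–210.

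[7] S. Janson, "Poisson approximation for large deviations," *Random Structures and Algorithms* 1 (1990) 221–229.

[8] V. Kaibel and M.E. Pfetsch, "Some algorithmic problems in polytope theory," arXiv:math/0202204, 2002.

[9] A. Montanari, "Estimating random variables from random sparse observations," *European Transactions on Telecommunications* 19 (2008) 385–403.

[10] K.G. Murty, "A fundamental problem in linear inequalities with applications to the travelling salesman problem," *Mathematical Programming* 2 (1972) 296–308.

[11] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in: *Proceedings of the 23rd ACM–SIAM Symposium on Discrete Algorithms* (2012) pp. 373–387.

[12] R. Raz and B. Spieker, "On the 'log rank'-conjecture in communication complexity," *Combinatorica* 15 (1995) 567–588.
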